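# The Minimax Cost of Exploration in Sparse Linear Bandits with Compatibility on the Optimal Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed sparse linear contextual bandits under an $\alpha$-margin condition and the compatibility condition on the optimal arm. Let $\kappa=s_0/\phi_*^2$ be the sparsity divided by the compatibility constant. Lee, Hwang and Oh (2025) obtained regret logarithmic in the dimension $d$ under these assumptions, with a forced-sampling cost as large as $K^2\kappa^{2+2/\alpha}\log d$. We reduce this cost to $K^2\kappa^{\max\{2,1/\alpha\}}\log d$ in polynomial time, and to $K\kappa^{\max\{1,1/\alpha\}}\log d$ with unrestricted computation, up to logarithmic factors. Neither algorithm needs to know the margin parameters. A lower bound shows that the second is minimax optimal up to logarithmic factors, in high dimension and beyond an explicit polynomial horizon. In particular, for $\alpha>1$ the minimax regret has order $(K\kappa+K^{1-1/\alpha}\kappa^{2/\alpha})\log d$, up to such factors.

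## 1 Introduction

In a linear contextual bandit, an agent repeatedly sees $K$ feature vectors in $\mathbb R^d$ and picks one. It then receives a noisy reward whose mean is the inner product of that vector with an unknown parameter $\beta^*$. The problem is *sparse* when $\beta^*$ has only $s_0\ll d$ nonzero entries, and the aim is then regret that grows logarithmically in $d$.

Most algorithms with poly-logarithmic regret assume contexts so diverse that greedy play explores by itself. Lee et al. (2025) showed that, under a margin condition, much less is needed. It suffices that the Gram matrix of the *optimal* arm satisfies the compatibility condition. Their algorithm begins with uniform forced sampling. In the notation of Section 2, and ignoring $\log\log$ terms, this contributes

$$
b\rho^2\Big(\kappa^2+\frac{\sigma^2\kappa^{2+2/\alpha}}{\Delta_*^2}\Big)\log d \tag{1}
$$

to their regret bound (their Theorem 2), where $\rho\le K$ is a ratio of compatibility constants. This burn-in term is quartic in the sparsity at $\alpha=1$ and dominates their whole bound for $\alpha>1$. Choosing the length of the forced-sampling stage also requires $\alpha$, $\Delta_*$ and $\rho$.

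**Question**: *How much regret is unavoidable when compatibility is assumed only on the optimal arm, and can it be attained without knowing the margin?*

We answer both parts. Our contributions are the following.

- We give a polynomial-time algorithm, `LC-Dantzig`, with burn-in of order $K^2\kappa^{\max\{2,1/\alpha\}}\sigma^2\log d/\Delta_*$ and no loss in the horizon-dependent term (Theorem 1). It still has $\sqrt T$-type regret when the margin condition fails.
- We give a second algorithm, `LC-IGW`, that lowers the burn-in factor to $K\kappa^{\max\{1,1/\alpha\}}$ (Theorem 2). For $\alpha>1$ it also replaces the remaining factor $\kappa^{1+1/\alpha}$ of Lee et al. by $K^{1-1/\alpha}\kappa^{2/\alpha}$. Its main tool is an online forecaster with small cumulative *fourth-power* error.
- We prove a lower bound that matches Theorem 2 in $K,\kappa,\sigma,\Delta_*,T$ and $\log d$, up to logarithmic factors (Theorem 3). We also show that any bound free of $K$ must contain the factor $\kappa^{2/\alpha}/\Delta_*^2$ seen in (1).

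### 1.1 Related Literature

| | Inputs besides $\sigma,\delta$ | Burn-in | Further regret for $\alpha>1$ | Polynomial time |
|---|---|---|---|---|
| Lee et al. (2025) | $\kappa,\rho,\alpha,\Delta_*$ | $(b/\Delta_*)\rho^2\kappa^{2+2/\alpha}$ | $\kappa^{1+1/\alpha}$ | yes |
| Theorem 1 | $\kappa$ | $K^2\kappa^{\max\{2,1/\alpha\}}$ | absorbed in burn-in | yes |
| Theorem 2 | $\kappa$ | $K\kappa^{\max\{1,1/\alpha\}}$ | $K^{1-1/\alpha}\kappa^{2/\alpha}$ | no |
| Theorem 3 (lower bound) | | $K\kappa^{\max\{1,1/\alpha\}}$ | $K^{1-1/\alpha}\kappa^{2/\alpha}$ | |

*Table 1. Regret for $b\le\sigma$, in units of $\sigma^2\log d/\Delta_*$, with other logarithms omitted. Always $b/\Delta_*\ge1/2$, and $\rho$ can equal $K$.*

The closest work is Lee et al. (2025), whose model and assumptions we use. Their Theorem 2 is the best bound we know of under these assumptions. Oh et al. (2021), Li et al. (2021), Ariu et al. (2022) and Chakraborty et al. (2023) add symmetry or anti-concentration conditions. Bastani and Bayati (2020) and Liu and Song (2025) treat the model with one parameter per arm, and Papini et al. (2021) study the low-dimensional analogue of the optimal-arm condition.

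For $\alpha\le1$, Li et al. (2021) prove a lower bound of order $(\log d)^{(1+\alpha)/2}T^{(1-\alpha)/2}+\log T$, which does not track $s_0$, $\phi_*$ or $K$. Flynn et al. (2025) show that polynomial dependence on $K$ is unavoidable in a sparse nonparametric model.

We build on several known ideas.

- **Localization.** Screening arms with a preliminary estimate appears in Bastani and Bayati (2020), and shrinking $\ell_1$-balls in Agarwal et al. (2012).
- **Exploration.** Inverse gap weighting is due to Abe and Long (1999) and was developed by Foster and Rakhlin (2020). Foster et al. (2021) combine it with screening and a data-driven rate.
- **Estimation.** We use the Dantzig selector (Candès and Tao, 2007) and an online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012).
- **Forecasting.** Our forecaster combines defensive forecasting (Vovk et al., 2005) with Maurey's sparsification (Pisier, 1981). Betting is also used against misspecification by Li et al. (2026).
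- **Lower bound.** We use costly informative arms as in Hao et al. (2020), and sparse mixtures as in the estimation of dense linear functionals (Cai and Guo, 2017).

## 2 Preliminaries

**Notations.** Let $[N]=\{1,\dots,N\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. We write $A\lesssim B$ if $A\le C_\alpha B$ for a constant depending only on $\alpha$.

**Problem Setting.** Let $K,d\ge2$. In round $t$, contexts $(x_{t,k})_{k\in[K]}$ are drawn from a fixed unknown joint law, independently of the past. The agent picks $a_t$ and observes $r_t=x_{t,a_t}^\top\beta^*+\eta_t$. Given the past, the current contexts and $a_t$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian.

The parameter $\beta^*$ has support $S_0$ of size $s_0$. The optimal arm is $a_t^*$, with ties broken by a fixed rule, and its feature is $x_t^*$. Put

$$
\Delta_{t,k}=(x_t^*-x_{t,k})^\top\beta^*,\qquad \Delta_t=\min_{k\ne a_t^*}\Delta_{t,k},\qquad R(T)=\sum_{t\le T}\Delta_{t,a_t}.
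$$

### 2.1 Assumptions

**Assumption 1 (Boundedness).** $\|x_{t,k}\|_\infty\le1$ and $\|\beta^*\|_1\le b$.

**Assumption 2 ($\alpha$-margin).** For some $\alpha,\Delta_*>0$ and all $u>0$, $F(u):=\mathbb P(\Delta_t\le u)\le(u/\Delta_*)^\alpha$.

**Assumption 3 (Compatibility on the optimal arm).** Define
$$
\phi^2(M)=\inf\Big\{\frac{s_0\,v^\top Mv}{\|v_{S_0}\|_1^2}:\ \|v_{S_0^c}\|_1\le3\|v_{S_0}\|_1\neq0\Big\}.
$$
The matrix $\Sigma^*=\mathbb E[x_t^*x_t^{*\top}]$ satisfies $\phi^2(\Sigma^*)\ge\phi_*^2>0$.

**Discussion of assumptions.** These are the assumptions of Lee et al. (2025), with the features rescaled to unit sup-norm. Their ratio is $\rho=\phi_*^2/\phi^2(\Sigma)\le K$, where $\Sigma=\frac1K\sum_k\mathbb E[x_{t,k}x_{t,k}^\top]$. Assumption 2 forces $\Delta_*\le2b$, and it remains true when $\alpha$ is decreased. Hence our upper bounds for $\alpha=2$ also cover a minimum gap ($\alpha=\infty$).

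The agent is given a number $\kappa\ge\max\{2,s_0/\phi_*^2\}$. We state the theorems for $b\le\sigma$, which can be arranged by enlarging $\sigma$. Remark 1 treats general and unknown $b$.

## 3 Localize and Certify

### 3.1 Algorithms: `LC-Dantzig` and `LC-IGW`

Both algorithms maintain an $\ell_1$-ball with center $\bar\beta$ and radius $\ell$ that should contain $\beta^*$. They play only arms in

$$
A_t=\{k:\ x_{t,k}^\top\bar\beta\ge\max_{k'}x_{t,k'}^\top\bar\beta-2\ell\}.
$$

The radius is halved once an observable count certifies that the data cover the optimal arm. Set $J=34+\lceil\log_2(K\kappa^2)\rceil$ and $L_j=4\log(4d(j+2)J/\delta)$.

> **Algorithm 1** (*Localize and Certify*). **Input:** $\kappa,\sigma,\delta$. Start from $\bar\beta=0$ and $\ell_0=\sigma$.
>
> For each stage $j=0,1,\dots$:
> 1. Set $\ell=\ell_j=2^{-j}\ell_0$, $\ n_j=\lceil2^{17}\kappa^2V_j/\ell^2\rceil$ and $\nu=1$.
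> 2. Play a *block* of $n=\nu n_j$ rounds with arms from $A_t$. Let $N$ be the number of *flagged* rounds.
> 3. If $N>\theta n$, *reject* the block: double $\nu$ and return to step 2.
> 4. Otherwise *accept* it: replace $\bar\beta$ by the estimate $\hat\beta$ computed from this block, and go to the next stage.

The two algorithms specify $V_j$, $\theta$, the sampling rule, the flags and $\hat\beta$ as follows. If the program defining $\hat\beta$ is infeasible, $\bar\beta$ is kept.

**`LC-Dantzig`.** Take $V_j=\sigma^2L_j$ and $\theta=\max\{\frac1{16\kappa},\frac\nu{K^2}\}$. Draw $a_t$ uniformly from $A_t$, and flag the round if $|A_t|\ge2$. Let $I$ be the set of unflagged rounds if $N\le n/(16\kappa)$, and the whole block otherwise. The estimate solves the linear program

$$
\min_\beta\|\beta\|_1\quad\text{s.t.}\quad\Big\|\sum_{t\in I}|A_t|\,x_{t,a_t}(r_t-x_{t,a_t}^\top\beta)\Big\|_\infty\le\frac{n\ell}{64\kappa}. \tag{2}
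$$

**`LC-IGW`.** Take $V_j=2^{16}\sigma^2J^2L_j$ and $\theta=\max\{\frac1{16\kappa},\frac{2\nu}K\}$, and put

$$
E=V_j\ell^2,\qquad w=\ell\sqrt{K/(16\kappa\nu)},\qquad\omega_u(g)=u/\max\{u,g\}.
$$

Each block starts with $h=\ell$, a counter at zero, and a fresh copy of the forecaster described below. Round $t$ proceeds as follows.

1. Obtain forecasts $\hat y_{t,k}$ for $k\in A_t$. The *leader* $\hat a_t$ is an arm in $A_t$ with the largest forecast. Put $g_{t,k}=\hat y_{t,\hat a_t}-\hat y_{t,k}$ and $g_t=\min_{k\in A_t\setminus\{\hat a_t\}}g_{t,k}$, where $\min\emptyset=\infty$.
2. Play each $k\in A_t\setminus\{\hat a_t\}$ with probability
$$p_{t,k}=\frac1{2K}\max\{\omega_w(g_{t,k})^2,\ \omega_h(g_{t,k})^3\}.$$
The leader receives the remaining probability $p_{t,\hat a_t}\ge1/2$. Flag the round if $g_t\le w$.
3. Add $\omega_h(g_t)^2$ to the counter. If the counter reaches $1024KE/h^4$, halve $h$ and reset the counter.

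The estimate solves the convex program

$$
\min_\beta\|\beta\|_1\quad\text{s.t.}\quad\sum_t\sum_{k\in A_t}p_{t,k}(x_{t,k}^\top\beta-\hat y_{t,k})^4\le E. \tag{3}
$$

*The forecaster.* For $i\in[J]$, let $\epsilon_i=2^{-i}\ell$. Let $\mathcal B_i$ be the set of vectors $\bar\beta+\ell z$, where $z$ is an average of $4^{i+1}J$ elements of $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, with repetitions allowed.

Each pair $(i,\beta)$ with $\beta\in\mathcal B_i$ is a gambler with initial wealth $W_{i,\beta}=1/(J|\mathcal B_i|)$. Against a forecast $y$ at feature $x$, this gambler stakes

$$
\lambda_{i,\beta}(x,y)=\frac{\operatorname{sign}(x^\top\beta-y)}{6\sigma^2}\min\big\{\epsilon_i,\ (|x^\top\beta-y|-2\epsilon_i)_+\big\}.
$$

The forecast at $x$ is the smallest $y\in[x^\top\bar\beta-\ell,\,x^\top\bar\beta+\ell]$ with $\sum_{i,\beta}W_{i,\beta}\lambda_{i,\beta}(x,y)=0$. It exists because the sum is continuous in $y$, nonnegative at the left endpoint and nonpositive at the right. After the round, each wealth is multiplied by

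$$
\exp\{\lambda(r_t-\hat y_{t,a_t})-5\sigma^2\lambda^2\},\qquad\lambda=\lambda_{i,\beta}(x_{t,a_t},\hat y_{t,a_t}).
$$

A direct implementation takes time $d^{\mathrm{poly}(K\kappa)}$ per round.

### 3.2 Regret Bounds

Let $L=\log(d/\delta)+\log\log(4K\kappa\bar T)$, where $\bar T=T$ if $\alpha\le1$ and $\bar T=1+\sigma/\Delta_*$ if $\alpha>1$. Define

$$
I_0=\frac{\sigma^2L}{\Delta_*}K\kappa^{\max\{1,1/\alpha\}},\qquad
I_T=\begin{cases}\Delta_*^{-\alpha}(\sigma^2\kappa^2L)^{\frac{1+\alpha}2}\,T^{\frac{1-\alpha}2}&\alpha<1,\\[2pt] \Delta_*^{-1}\sigma^2\kappa^2L\log(2T)&\alpha=1,\\[2pt] \Delta_*^{-1}\sigma^2K^{1-1/\alpha}\kappa^{2/\alpha}L&\alpha>1.\end{cases}
$$

**Theorem 1 (Regret of `LC-Dantzig`).** *Let Assumptions 1–3 hold with $b\le\sigma$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T$,*

$$
R(T)\lesssim\frac{\sigma^2L}{\Delta_*}K^2\kappa^{\max\{2,1/\alpha\}}+I_T ,
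$$

*where the first term is multiplied by $\log\kappa$ if $\alpha=1/2$. Without Assumption 2, $R(T)=O(\sigma K\kappa\sqrt{TL})$ with the same probability and $\bar T=T$.*

**Theorem 2 (Regret of `LC-IGW`).** *Let Assumptions 1–3 hold with $b\le\sigma$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T$,*

$$
R(T)\lesssim(I_0+I_T)\log^5(K\kappa).
$$

**Discussion of Theorems 1 and 2.** For $\alpha\le1$, $I_T$ is the horizon-dependent term of Lee et al. (2025), so the gain lies in the burn-in. At $\alpha=1$ and $\rho=K$, the factor $K^2\kappa^4$ becomes $K^2\kappa^2$ in Theorem 1 and $K\kappa$ in Theorem 2. The factor $b/\Delta_*$ also disappears. For $\alpha>1$, both bounds are independent of $T$. For $\alpha\ge2$, the entire bound of Theorem 2 is linear in $K$ and in $\kappa$, up to logarithms.

**Remark 1 (Warm start).** Algorithm 1 can start from a ball produced by forced sampling (Appendix B.2). This has two uses.

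- The theorems extend to arbitrary unknown $b$, at an additive cost $O(bK^2\kappa^2L)$ and with $\Delta_*$ replaced by $\min\{\Delta_*,2\sigma\}$.
- If $\rho,\alpha,\Delta_*$ are known, a longer warm start makes `LC-Dantzig` satisfy the bound of Lee et al., up to the $\log\log$ term in $L$. This is preferable when $K$ is very large and $\rho$ is small.

### 3.3 Technical Challenges and Sketch of Proofs

Assumption 3 helps only if the data cover the optimal arm. Lee et al. ensure this by exploring until greedy play errs on a fraction $O(1/\kappa)$ of the rounds. That requires $\ell_1$-accuracy $\Delta_*\kappa^{-1/\alpha}$, bought entirely with uniformly random arms. We instead buy each halving of the error with arms that are already $4\ell$-optimal, and we explore only when $|A_t|\ge2$. Importance weights then restore the Gram matrix of the optimal arm. This gives Theorem 1.

Two losses remain. The weights inflate the variance by $K^2$, and all candidate arms are explored equally often. Fourth powers remove the first loss. The forecaster keeps the cumulative fourth-power error below $E$, which does not grow with the block length. The Cauchy–Schwarz inequality

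$$
\sum_t(x_t^{*\top}v)^2\le\Big(\sum_t\frac1{p_{t,a_t^*}}\Big)^{1/2}\Big(\sum_tp_{t,a_t^*}(x_t^{*\top}v)^4\Big)^{1/2}
$$

then involves the inverse probability of the optimal arm alone, rather than a sum over $K$ arms.

The two gap weights remove the second loss. The quadratic weight provides just enough coverage to halve the radius. The cubic weight balances exploration against forecasting error, and the rule for halving $h$ finds this balance without knowledge of the margin.

## 4 Lower Bound

Fix $K,d,\kappa,\sigma,\alpha,\Delta_*$, and consider all instances that satisfy Assumptions 1–3 with $b=\sigma$ and $s_0/\phi_*^2\le\kappa$. Let $R^*(T)$ be the infimum of all $R$ for which some algorithm has $\mathbb P(R(T)>R)\le1/10$ on every such instance. The algorithm may know $T$ and all of the fixed parameters.

**Theorem 3.** *Suppose that $\kappa\ge64$, $d\ge(K\kappa)^{25}$, $\Delta_*\le\sigma/8$ and, for a large enough constant $C_\alpha$,*

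$$
T\ge T_0:=C_\alpha\frac{\sigma^2\log d}{\Delta_*^2}\max\big\{K\kappa^2,\ K\kappa^{1+2/\alpha},\ \kappa^2(\kappa^2/K)^{2/\alpha}\big\}.
$$

*(a) Then $R^*(T)\gtrsim I_0+I_T$, with $L$ replaced by $\log d$ and with the factor $\log(2T)$ omitted when $\alpha=1$.*

*(b) If also $K\ge\kappa^{1+1/\alpha}\sigma/\Delta_*$, then $R^*(T)\gtrsim b\sigma^2\kappa^{1+2/\alpha}\Delta_*^{-2}\log d$, even over the instances with $\rho\le2$.*

**Discussion of Theorem 3.** In this range, Theorem 2 is minimax optimal up to $\log^5(K\kappa)$ and $\log\log$ terms, and up to a further $\log T$ at $\alpha=1$. For $1<\alpha<2$, the term $K^{1-1/\alpha}\kappa^{2/\alpha}$ dominates exactly when $K\le\kappa^{2-\alpha}$. For $\alpha\ge2$, the term $K\kappa$ always dominates. Part (b) shows that $K$ cannot be replaced by $\rho$ in Theorem 2.

## 5 Conclusion

Under compatibility on the optimal arm, the minimax regret is $I_0+I_T$ up to logarithmic factors, in the range of Theorem 3. It is attained without knowledge of the margin. We leave four questions open:

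- Can the rate be attained in polynomial time?
- What is the rate for $T<T_0$?
- What is the rate when $s_0$ and $\phi_*$ are fixed separately?
- Can the factor $\kappa$ between Theorem 3(b) and (1) be removed?

# Appendix

## A Notations and Common Lemmas

We let the algorithm run forever. A block is *valid* if $\|\beta^*-\bar\beta\|_1\le\ell$ at its start. It is a *first* block if $\nu=1$ and a *repeated* block otherwise. Within a block, we number the rounds $1,\dots,n$, write $x_t=x_{t,a_t}$, and condition on the earlier history. Put $q=\Delta_*(128\kappa)^{-1/\alpha}$.

The proofs use $b\le\sigma$ only to ensure that the initial block is valid and that $\Delta_*\le2\sigma$. They allow any $\ell_0\le\sigma$.

In a valid block, $a_t^*\in A_t$ and every arm in $A_t$ has gap at most $4\ell$. Hence

$$
|A_t|\ge2\ \Longrightarrow\ \Delta_t\le4\ell,\qquad\qquad\Delta_{t,a_t}\le4\ell\,\mathbf 1\{\Delta_t\le4\ell\}. \tag{4}
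$$

If $Y_t\in[0,1]$ is adapted to a filtration $(\mathcal G_t)$, then with probability at least $1-e^{-L_j}$,

$$
\sum_{t\le m}Y_t\le2\sum_{t\le m}\mathbb E[Y_t\mid\mathcal G_{t-1}]+L_j\quad\text{for all }m. \tag{5}
$$

This follows from $e^y\le1+2y$ on $[0,1]$ and Ville's inequality.

**Lemma 1.** *With probability at least $1-2d^2e^{-L_j}$, the following holds in a block. For every set $I\subseteq[n]$ that omits at most $n/(16\kappa)$ rounds, and every $v$ with $\|\beta^*+v\|_1\le\|\beta^*\|_1$,*

$$
\sum_{t\in I}(x_t^{*\top}v)^2\ge\frac{n\|v\|_1^2}{8\kappa}.
$$

*Proof.* The norm inequality gives $\|v_{S_0^c}\|_1\le\|v_{S_0}\|_1$, so $v^\top\Sigma^*v\ge\|v\|_1^2/(4\kappa)$. By Hoeffding's inequality, with the stated probability,

$$
\Big\|\frac1n\sum_tx_t^*x_t^{*\top}-\Sigma^*\Big\|_\infty\le\sqrt{2L_j/n}\le\frac1{16\kappa}.
$$

Each omitted round removes at most $\|v\|_1^2$ from the sum. Finally, $\frac14-\frac1{16}-\frac1{16}=\frac18$. ∎

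**The good event.** For each valid block, the proofs below use events whose failure probabilities total at most $8d^2Je^{-L_j}$. On these events, acceptance yields $\|\hat\beta-\beta^*\|_1\le\ell/2$ (Lemmas 3 and 6), so the next block is valid whether or not the current one is accepted.

A block is always accepted once $\theta\ge1$. Thus $\nu<2K^2$ for `LC-Dantzig` and $\nu\le K$ for `LC-IGW`, and a stage has at most $2J$ blocks. By considering the first failure, we see that all blocks are valid and all these events hold with probability at least

$$
1-\sum_j16d^2J^2e^{-L_j}\ge1-\delta .
$$

We work on this event.

**Logarithmic factors.** Let $V=\sigma^2L$ for `LC-Dantzig` and $V=\sigma^2J^2L$ for `LC-IGW`. Since $n_j\ge4^j$, only $O(\log 2T)$ stages begin by time $T$. So $V_j\lesssim V$ in these stages when $\bar T=T$.

If $\alpha>1$, then $V_j\lesssim V$ whenever $\ell_j\ge\Delta_*/(512\kappa^2)$. Later stages have $4\ell_j<q$, and we show below that they then contain only first blocks. Their bounds (6) decay geometrically in $j$, which absorbs the logarithmic growth of $L_j$. We may therefore write $V$ for $V_j$ in all sums over stages.

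**Lemma 2 (First blocks).** *The first block of stage $j$ contributes to $R(T)$ at most*

$$
8\ell_j\min\{n_j,T\}F(4\ell_j)+4\ell_jL_j. \tag{6}
$$

*For $\alpha\le1$, all first blocks together contribute $\lesssim\frac{V}{\sigma^2L}I_T+\ell_0L$.*

*Proof.* Combining (4) with (5) for $Y_t=\mathbf 1\{\Delta_t\le4\ell\}$ gives (6). The second terms in (6) sum to $O(\ell_0L)$. The first term is

$$
\lesssim\Delta_*^{-\alpha}\min\{\kappa^2V\ell_j^{\alpha-1},\ T\ell_j^{1+\alpha}\}.
$$

For $\alpha<1$, this decays geometrically on both sides of $\ell_j=\kappa\sqrt{V/T}$. For $\alpha=1$, each of the $O(\log2T)$ terms is $\lesssim\kappa^2V/\Delta_*$. ∎

The term $\ell_0L\le2\sigma^2L/\Delta_*$ is absorbed in the burn-in terms of both theorems.

## B Regret Bound of `LC-Dantzig`

### B.1 Proof of Theorem 1

**Lemma 3.** *Consider a valid block. Outside the failure event of Lemma 1 and a further event of probability $4d^2e^{-L_j}$, acceptance implies $\|\hat\beta-\beta^*\|_1\le\ell/2$.*

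*Proof.* Condition on all contexts of the block. They determine the sets $A_t$, the set $I$ and acceptance. The arms are then independent. The noise remains conditionally sub-Gaussian, because later contexts are independent of the past.

If the block is accepted, then either $I$ contains only unflagged rounds or $K^2N\le\nu n$. In both cases $\sum_{t\in I}|A_t|^2\le2\nu n$.

Let $\hat G=\sum_{t\in I}|A_t|x_tx_t^\top$. Its conditional mean is

$$
G=\sum_{t\in I}\sum_{k\in A_t}x_{t,k}x_{t,k}^\top\succeq\sum_{t\in I}x_t^*x_t^{*\top}.
$$

By the Azuma–Hoeffding inequality, except with probability $(2d^2+2d)e^{-L_j}$,

$$
\|\hat G-G\|_\infty\le2n\sqrt{\frac{L_j}{n_j}}\le\frac n{64\kappa},\qquad\Big\|\sum_{t\in I}|A_t|x_t\eta_t\Big\|_\infty\le2\sigma n\sqrt{\frac{L_j}{n_j}}\le\frac{n\ell}{64\kappa}.
$$

So $\beta^*$ is feasible in (2). Hence Lemma 1 applies to $v=\hat\beta-\beta^*$, and $\|\hat Gv\|_\infty\le n\ell/(32\kappa)$. Therefore

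$$
\frac{n\|v\|_1^2}{16\kappa}\le v^\top\hat Gv\le\frac{n\ell\|v\|_1}{32\kappa}. \qquad∎
$$

*Proof of Theorem 1.* By (4) and (5), $N\le2nF(4\ell)+L_j$. Since $L_j\le\theta n/2$, rejection implies $F(4\ell)\ge\theta/4$. A repeated block with multiplier $\nu$ is therefore played only if

$$
F(4\ell)\ge\max\Big\{\frac1{64\kappa},\ \frac\nu{8K^2}\Big\}.
$$

In particular $4\ell\ge q$. The regret of such a block is at most $4\ell N\lesssim\ell\nu n_jF(4\ell)$. Summing over $\nu$ and then over $j$, the repeated blocks cost

$$
\lesssim K^2\kappa^2V\sum_{j:\,4\ell_j\ge q}\frac{\min\{1,(4\ell_j/\Delta_*)^{2\alpha}\}}{\ell_j}\ \lesssim\ \frac{K^2\kappa^2V}{\Delta_*}\times\begin{cases}1&\alpha>1/2,\\\log\kappa&\alpha=1/2,\\\kappa^{1/\alpha-2}&\alpha<1/2.\end{cases}
$$

For $\alpha\le1$, Lemma 2 covers the first blocks. For $\alpha>1$, the first terms of (6) sum to

$$
\lesssim\kappa^2V\sum_j\frac{\min\{1,(4\ell_j/\Delta_*)^\alpha\}}{\ell_j}\lesssim\frac{\kappa^2V}{\Delta_*}.
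$$

The good event does not use Assumption 2. Stage $j$ lasts at most $4K^2n_j$ rounds, so without that assumption

$$
R(T)\le\sum_j4\ell_j\min\{T,4K^2n_j\}=O(K\kappa\sqrt{VT}),
$$

where the sum is over the stages begun by time $T$. ∎

### B.2 Proof of Remark 1

Fix $\ell_0\le\sigma$ and play $M_0=\lceil2^{17}(\rho\kappa)^2\sigma^2L_0/\ell_0^2\rceil$ uniformly random arms. Solve (2) on these rounds, with unit weights and threshold $M_0\ell_0/(64\rho\kappa)$.

The played features are i.i.d. with Gram matrix $\Sigma$, and $s_0/\phi^2(\Sigma)\le\rho\kappa$. So Lemma 1 holds for them with $\rho\kappa$ in place of $\kappa$. The noise bound and the last display in the proof of Lemma 3 then give a valid initial ball, except with probability $\delta$. The regret of these rounds is at most $2bM_0$.

For the first claim, take $\ell_0=\sigma$ and use $K$ in place of $\rho$.

For the second claim, take $\ell_0=\min\{\sigma,q/8\}$. Then $2bM_0$ has the order of (1), and no block is repeated. Lemma 2 handles $\alpha\le1$. For $\alpha>1$, the first terms of (6) sum to $\lesssim\kappa^2V\ell_0^{\alpha-1}\Delta_*^{-\alpha}\lesssim\kappa^{1+1/\alpha}V/\Delta_*$. The term $\ell_0L\le bL$ is absorbed in (1). ∎

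## C Regret Bound of `LC-IGW`

### C.1 Proof of Theorem 2

All lemmas in this section concern a valid block. Define

$$
\xi_{t,k}=x_{t,k}^\top\beta^*-\hat y_{t,k},\qquad D_t=\sum_{k\in A_t}p_{t,k}\xi_{t,k}^4,\qquad\overline{\mathrm{reg}}_t=\sum_{k\in A_t}p_{t,k}\Delta_{t,k}.
$$

Let $h_t$ be the value of $h$ in round $t$. Put $\tilde\Delta_t=\Delta_t$ if $\Delta_t\le4\ell$, and $\tilde\Delta_t=\infty$ otherwise. The choices of $w$ and $n_j$ give

$$
512KE/w^4\le\nu n/K,\qquad nw^2\lesssim K\kappa V_j. \tag{7}
$$

We use four lemmas, proved in Appendix C.2. The last two are stated on the events of Lemmas 1 and 4.

**Lemma 4 (Fourth-power error).** *With probability at least $1-(J+1)e^{-L_j}$, $\ \sum_{t\le n}D_t\le E$.*

**Lemma 5 (Forecast gaps and true gaps).** *Let $u\in\{w,h_t\}$ and $z=\max\{u,512KD_t/u^3\}$. Then:*

1. *$\Delta_{t,k}\le2\max\{z,g_{t,k}\}$ for all $k\in A_t$;*
2. *$\hat a_t=a_t^*$ if $g_t>z$;*
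3. *$\tilde\Delta_t\le2\max\{z,g_t\}$.*

**Lemma 6 (Certificate).** *If the block is accepted, then $\|\hat\beta-\beta^*\|_1\le\ell/2$.*

**Lemma 7 (Regret of a block).** *For every $u>0$,*

$$
\sum_{t\le n}\overline{\mathrm{reg}}_t\lesssim\frac{KE}{u^3}+\sum_{t\le n}u\,\omega_u(\tilde\Delta_t)^2+\sum_{t\le n}w\,\omega_w(\tilde\Delta_t).
$$

*Proof of Theorem 2.* Let $m_a(u)=\mathbb E[\max\{u,\Delta_t\}^{-a}]=\int_u^\infty a\,y^{-a-1}F(y)\,dy$. By Assumption 2,

$$
m_a(u)\le\Delta_*^{-a}(\Delta_*/u)^{(a-\alpha)_+}\big(1+a\log(\Delta_*/u)\big)\qquad(0<u\le\Delta_*). \tag{8}
$$

If $\alpha>1$, then also $m_1(u)\le\alpha/((\alpha-1)\Delta_*)$ for all $u>0$.

For each pair $(j,\nu)$, we use Lemma 7 with at most one deterministic value $u\le\max\{w,\ell\}\le\sqrt K\sigma$. Apply (5) to the two sums on its right side. Apply it also to $\Delta_{t,a_t}/(4\ell)$, conditioning on the past and the current contexts. With (7), the regret of the block is

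$$
\lesssim\frac{KV\ell^2}{u^3}+nu^3m_2(u)+K\kappa V\,m_1(w)+\sqrt K\sigma L. \tag{9}
$$

Put $B=K\kappa^{\max\{1,1/\alpha\}}V/\Delta_*=J^2I_0$. The last term of (9) is $\lesssim B$, since $\Delta_*\le2\sigma$.

*Stages with $\ell>\kappa\Delta_*$.* Such a stage has at most $2Kn_j$ rounds, so by (4) it costs $\lesssim K\kappa^2V/\ell$. These costs sum to $\lesssim B$. From now on, $\ell\le\kappa\Delta_*$.

*Repeated blocks.* Use Lemma 5 with $u=w$. By Lemma 4 and (7), at most $\nu n/K\le\theta n/2$ rounds have $z>w$. Every other flagged round has $\tilde\Delta_t\le2w$. By (5) and $L_j\le\theta n/4$, rejection implies $\mathbb P(\tilde\Delta_t\le2w)\ge\theta/8$.

The block before a repeated block was rejected, and its parameters were $\nu/2$ and $\sqrt2w$. A repeated block therefore satisfies

$$
F(\min\{3w,4\ell\})\ge\max\Big\{\frac1{128\kappa},\ \frac\nu{8K}\Big\}.
$$

Thus $\min\{3w,4\ell\}\ge q$, and the number of repeated blocks with $\ell\le\kappa\Delta_*$ is $\lesssim J^2$.

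Take $u=w$ in (9). The second term is at most $nw^2m_1(w)\lesssim K\kappa Vm_1(w)$. The first term is

$$
\frac{16\kappa\nu V}w\le\frac{128K\kappa VF(3w)}w\le384K\kappa V\,m_1(w).
$$

By (8), $m_1(w)\le m_1(q/3)\lesssim J\kappa^{(1/\alpha-1)_+}/\Delta_*$. So the repeated blocks cost $\lesssim J^3B$ in total.

*First blocks.* For $\alpha\le1$, Lemma 2 bounds their cost by $\lesssim J^2I_T+B$.

Now let $\alpha>1$. We may assume $\alpha\le2$: the margin condition is inherited by smaller exponents, and at $\alpha=2$ we have $I_T\le I_0$. Put

$$
u_0=\Delta_*\min\{1,(K/\kappa^2)^{1/\alpha}\},\qquad\text{so that}\qquad\kappa^2(u_0/\Delta_*)^\alpha\le K .
$$

By (6), the first blocks with $\ell\le u_0$ cost

$$
\lesssim\kappa^2Vu_0^{\alpha-1}\Delta_*^{-\alpha}+B\le KV/u_0+B .
$$

There are $O(J)$ stages with $u_0<\ell\le\kappa\Delta_*$. In each of them, take $u=(\ell^2u_0)^{1/3}\in[u_0,\ell]$ in (9). The first term equals $KV/u_0$. By (8), the second is $\lesssim\kappa^2Vu_0\,m_2(u_0)\lesssim JKV/u_0$. The third is $\lesssim K\kappa V/\Delta_*$. Finally, $KV/u_0\le J^2(I_0+I_T)$.

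Adding the three parts gives $R(T)\lesssim J^5(I_0+I_T)$, and $J=O(\log(K\kappa))$. ∎

### C.2 Proofs of Technical Lemmas

**Proof of Lemma 4.**

*Step 1: total wealth stays small.* Let $X_t=\lambda(r_t-\hat y_{t,a_t})-5\sigma^2\lambda^2$ be a gambler's log-gain in round $t$, and write $\xi=\xi_{t,a_t}$. We have $|\xi|\le2\ell\le2\sigma$ and $|\lambda|\le1/(12\sigma)$. Given the past, the contexts and $a_t$,

$$
\mathbb E\,e^{X_t}\le e^{\lambda\xi-4.5\sigma^2\lambda^2}\le e^{\lambda\xi-(\lambda\xi)^2}\le1+\lambda\xi .
$$

The wealth-weighted stakes sum to zero, so total wealth is a supermartingale that starts at one. By Markov's inequality, with probability at least $1-e^{-L_j}$, every gambler $(i,\beta)$ satisfies

$$
\sum_{t\le n}X_t\le L_j+\log(J|\mathcal B_i|)\le2L_j+4^iJL_j. \tag{10}
$$

Here we used $\log J\le L_j$ and $\log(2d+1)\le L_j/4$.

*Step 2: each scale has an accurate gambler.* The vector $(\beta^*-\bar\beta)/\ell$ is the mean of a distribution on $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. Averaging $4^{i+1}J$ independent draws gives a random $\beta\in\mathcal B_i$. For fixed contexts, Hoeffding's inequality gives

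$$
\mathbb P\big(\max_k|x_{t,k}^\top(\beta-\beta^*)|>\epsilon_i\big)\le2Ke^{-2J}\le2^{-J}.
$$

By Fubini's theorem, some fixed $\beta_i\in\mathcal B_i$ satisfies the same bound over random contexts. Call a round *regular* if $\max_k|x_{t,k}^\top(\beta_i-\beta^*)|\le\epsilon_i$.

*Step 3: this gambler profits from forecast errors.* Fix the gambler $(i,\beta_i)$. Write $\epsilon=\epsilon_i$, let $\lambda_k$ be its stake on arm $k$, and set

$$
Q_{t,i}=\sum_{k\in A_t}p_{t,k}\mathbf 1\{|\xi_{t,k}|\ge4\epsilon\}.
$$

Since $6\sigma^2|\lambda_k|\le\epsilon$, given the past and the contexts we have

$$
\mathbb E\,e^{-X_t}\le\sum_kp_{t,k}e^{-\Gamma_k},\qquad\Gamma_k=\lambda_k\xi_{t,k}-|\lambda_k|\epsilon .
$$

Consider a regular round. If $\lambda_k\neq0$, then $\xi_{t,k}$ has the sign of $\lambda_k$ and $|\xi_{t,k}|>\epsilon$, so $\Gamma_k\ge0$. If $|\xi_{t,k}|\ge4\epsilon$, then $|\lambda_k|=\epsilon/(6\sigma^2)$ and $\Gamma_k\ge\epsilon^2/(2\sigma^2)$. Using $e^{-a}\le1-a/2$ on $[0,1]$, we obtain

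$$
\mathbb E\exp\{-X_t+\epsilon^2Q_{t,i}/(4\sigma^2)\}\le1 .
$$

In any round, $-\Gamma_k\le\epsilon\ell/(2\sigma^2)$, so the same expectation is at most $e^{\epsilon\ell/\sigma^2}\le1+2\epsilon\ell/\sigma^2$. After averaging over the contexts, it is at most $\exp(2^{1-J}\epsilon\ell/\sigma^2)$. By Markov's inequality, with probability at least $1-e^{-L_j}$,

$$
\frac{\epsilon^2}{4\sigma^2}\sum_tQ_{t,i}\le\sum_tX_t+\frac{2^{1-J}n\epsilon\ell}{\sigma^2}+L_j .
$$

Combining this with (10) and $4^i\epsilon_i^2=\ell^2$ yields

$$
\epsilon_i^4\sum_tQ_{t,i}\le8\sigma^2\ell^2JL_j+2^{3-J}n\epsilon_i^3\ell .
$$

*Step 4: summing over scales.* Whenever $|\xi|\le2\ell$,

$$
\xi^4\le(4\epsilon_J)^4+\sum_{i\le J}(8\epsilon_i)^4\,\mathbf 1\{|\xi|\ge4\epsilon_i\}.
$$

Hence $\sum_tD_t\le2^{15}\sigma^2\ell^2J^2L_j+2^{15-J}n\ell^4$. The first term equals $E/2$. Since $n\le2^{18}K\kappa^2V_j/\ell^2$ and $2^J\ge2^{34}K\kappa^2$, the second is at most $E/2$. ∎

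**Proof of Lemma 5.** We omit $t$ from the arm-indexed quantities and write $*$ for $a_t^*$. Every $k\in A_t$, including the leader, has $p_k\ge\omega_u(g_k)^3/(2K)$. Hence

$$
\xi_k^4\le\frac{D_t}{p_k}\le\frac z{256}\max\{u,g_k\}^3,\qquad\text{so}\qquad|\xi_k|\le\tfrac14\max\{z,g_k\}.
$$

Part 1 follows from

$$
\Delta_{t,k}=g_k+(\xi_*-g_*)-\xi_k\le g_k+\tfrac z4+\tfrac14\max\{z,g_k\}.
$$

Optimality of $a_t^*$ gives

$$
g_*\le|\xi_{\hat a_t}|+|\xi_*|\le\tfrac z4+\tfrac14\max\{z,g_*\}. \tag{11}
$$

So $g_*\le z/2$, which proves part 2.

Part 3 is trivial if $g_t=\infty$. Otherwise $\tilde\Delta_t=\Delta_t$ by (4). Apply part 1 to the leader and the runner-up, at least one of which is not $a_t^*$. ∎

**Proof of Lemma 6.** Write $p_t^*=p_{t,a_t^*}$ and $g_t^*=g_{t,a_t^*}$. Each round falls into one of three cases.

- If $a_t^*$ is the leader, then $1/p_t^*\le2$.
- If it is not the leader and $g_t^*\le w$, then the round is flagged and $1/p_t^*=2K$.
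- If $g_t^*>w$, then $1/p_t^*\le2K(g_t^*/w)^2$. The first inequality in (11) and $p_{t,\hat a_t}\ge p_t^*$ give $D_t\ge p_t^*(g_t^*/2)^4$. Hence $1/p_t^*=p_t^*/(p_t^*)^2\le64K^2D_t/w^4$.

Let $I$ be the set of unflagged rounds if $N\le n/(16\kappa)$. Otherwise let $I=[n]$, in which case acceptance gives $2KN\le4\nu n$. In both cases, Lemma 4 and (7) give

$$
\sum_{t\in I}1/p_t^*\le2n+4\nu n+\nu n/8\le8\nu n .
$$

By Lemma 4, $\beta^*$ is feasible in (3), so Lemma 1 applies to $v=\hat\beta-\beta^*$. Minkowski's inequality gives $\sum_tp_t^*(x_t^{*\top}v)^4\le16E$. By the Cauchy–Schwarz inequality,

$$
\frac{n\|v\|_1^2}{8\kappa}\le\sum_{t\in I}(x_t^{*\top}v)^2\le\sqrt{128\nu nE}=n\ell\sqrt{\frac{128V_j}{n_j}}\le\frac{n\ell^2}{32\kappa}. \qquad∎
$$

**Proof of Lemma 7.** Fix $t$, let $h=h_t$, and let $z=\max\{h,512KD_t/h^3\}$. Parts 1 and 2 of Lemma 5, together with $g\,\omega_u(g)\le u$, give

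$$
\overline{\mathrm{reg}}_t\le2z\mathbf 1\{g_t\le z\}+2\sum_kp_{t,k}g_{t,k}\le2z\mathbf 1\{g_t\le z\}+w\,\omega_w(g_t)+h\,\omega_h(g_t)^2 .
$$

Next, $w\,\omega_w(g_t)\le2w\,\omega_w(\tilde\Delta_t)+z\mathbf 1\{g_t\le z\}$. This follows from part 3 if $z\le\max\{w,g_t\}$, and it is immediate otherwise. By the definition of $z$, we also have $z\mathbf 1\{g_t\le z\}\le h\,\omega_h(g_t)^2+512KD_t/h^3$. Therefore

$$
\overline{\mathrm{reg}}_t\le4h_t\,\omega_{h_t}(g_t)^2+\frac{1536KD_t}{h_t^3}+2w\,\omega_w(\tilde\Delta_t). \tag{12}
$$

While a value $h$ is in use, the counter never exceeds $1024KE/h^4+1\le1025KE/h^4$. With Lemma 4, the first two terms of (12) therefore sum to $O(KE/h_n^3)$. This proves the lemma when $u\le2h_n$.

Now let $u>2h_n$. The function $U(y)=\sum_ty\,\omega_y(\tilde\Delta_t)^2$ is nondecreasing. If $h_n=\ell$, then (4) gives $\sum_t\overline{\mathrm{reg}}_t\le8U(2\ell)\le8U(u)$.

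Otherwise, the counter reached its threshold at the value $h=2h_n$. At most $512KE/h^4$ of the rounds played with this value have $z>h$. In the others, part 3 of Lemma 5 gives $\omega_h(g_t)\le2\omega_h(\tilde\Delta_t)$. Thus

$$
\frac{1024KE}{h^4}\le\frac{512KE}{h^4}+\frac{4U(h)}h,
$$

and so $KE/h_n^3\le U(h)\le U(u)$. ∎

## D Proof of Theorem 3

### D.1 The instances

By scaling, take $\sigma=b=1$. Rewards take values in $\{\pm1\}$ with the prescribed means, so the noise is $1$-sub-Gaussian. Let $D=\lfloor d^{1/3}\rfloor\ge(K\kappa)^8$ and $\lambda=\frac1{16}\log D\ge1$.

Given $p\in(0,1/4]$ and a positive integer $G\le\kappa$, put

$$
h=\Delta_*p^{1/\alpha},\quad\mu=2h,\quad\pi=p/G,\quad M=G(K-1),\quad H_0=\lambda/\mu^2\ge16 .
$$

The construction has two versions.

- In the *free* version, $s=\lfloor\kappa/4\rfloor-1$, $D'=D$ and $\gamma=0$.
- In the *paid* version, $s=D'=1$ and $\gamma\in\{0,\sqrt\pi\}$, and we require $\pi\ge4/\kappa$.

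We use a coordinate $0$ and coordinates $(m,i,l,c)\in[M]\times[D]\times[s]\times[D']$, and call $m$ the *group*. These number at most $D^3\le d$, and any remaining coordinates are zero. The null parameter is $\mathbf e_0/2$. The alternatives in group $m$ are

$$
\mathbf e_0/2+\vartheta,\qquad\vartheta=\frac\mu s\sum_{l\le s}\mathbf e_{(m,i,l,c_l)},\qquad i\in[D],\quad c_1,\dots,c_s\in[D'].
$$

Split the groups into $G$ bundles of size $K-1$. All instances share one context law, which has three types of round.

- *Hard* (probability $p$). Draw a uniform bundle and uniform signs $\zeta\in\{\pm1\}^D$. Arm 1 is $2h\mathbf e_0$. Each group $m$ in the bundle supplies one arm, equal to $\zeta_i$ on the coordinates $(m,i,\cdot,\cdot)$ and zero elsewhere.
- *Anchor* (probability $1/2-p$). Arm 1 is $\mathbf e_0$, and the other arms are $0$.
- *Probe* (probability $1/2$). Draw uniform signs $\zeta'$ on all coordinates $(m,i,l,c)$. In the free version, arm 1 is $\zeta'$ and the others are $-\mathbf e_0$. In the paid version, arm 1 is $0$ and the others are $\gamma\zeta'-\mathbf e_0$.

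Assumption 1 is clear. In hard rounds, arm 1 has mean $h$ and the other arms have mean $0$ or $\pm2h$, so $\Delta_t\ge h$. In all other rounds, arm 1 is optimal and $\Delta_t\ge1/4\ge\Delta_*$. Since $p=(h/\Delta_*)^\alpha$, Assumption 2 holds.

For Assumption 3 in the free version, anchor and probe rounds give $v^\top\Sigma^*v\ge\|v_{S_0}\|_2^2/4$. So we may take $\phi_*^2=1/4$, and $s_0/\phi_*^2\le4(s+1)\le\kappa$.

In the paid version, anchor rounds contribute at least $v_0^2/4$. Under the alternative $(m,i)$, hard rounds contribute at least

$$
\pi\,\mathbb E\big[(\zeta^\top v_{(m)})^2\mathbf 1\{\zeta_i=1\}\big]=\frac\pi2\|v_{(m)}\|_2^2,
$$

where $v_{(m)}$ is the restriction of $v$ to group $m$. So $\phi_*^2=\pi/2$ is valid for the null and for all alternatives, and $s_0/\phi_*^2\le4/\pi\le\kappa$. If $\gamma=\sqrt\pi$, probe rounds give $\phi^2(\Sigma)\ge\pi/4$, and hence $\rho\le2$.

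**Lemma 8.** *Let $n$ satisfy $80\le n\pi\le16K\kappa H_0$, and in the free version also $n\le s^2H_0$. Put $H=\min\{H_0,n\pi/8\}$ and*

$$
R=\tfrac1{40}\min\{n\pi h,\ MHh,\ H/\gamma^2\},
$$

*where $H/0=\infty$. Every algorithm has $\mathbb P(R(n)>R)>1/10$ on one of these instances.*

*Proof of Theorem 3.* Regret is nondecreasing in time, so it suffices to apply Lemma 8 with some $n\le T$.

*The term $I_0$.* Use the paid version with $\gamma=0$. Take $(p,G)=(4/\kappa,1)$ if $\alpha\le1$, and $(p,G)=(1/4,\lfloor\kappa/16\rfloor)$ otherwise. With $n=\lceil8MH_0/\pi\rceil\le T_0$, we have $H=H_0$ and

$$
R\gtrsim\frac{M\lambda}h\gtrsim\frac{K\kappa^{\max\{1,1/\alpha\}}\log d}{\Delta_*}.
$$

*The term $I_T$ for $\alpha\ge1$.* If $64K>s^2$, then $K^{1-1/\alpha}\kappa^{2/\alpha}\lesssim K$, and the previous case suffices. Otherwise use the free version with $G=1$, $p=16K/s^2$ and $n=\lfloor s^2H_0\rfloor\le T_0$. Then $8KH_0\le n\pi\le16KH_0$, and

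$$
R\gtrsim\frac{K\lambda}h\gtrsim\frac{K^{1-1/\alpha}\kappa^{2/\alpha}\log d}{\Delta_*}.
$$

*The term $I_T$ for $\alpha<1$.* Use the free version with $G=1$ and $n=T$. Choose $p$ so that $h=\frac s2\sqrt{\lambda/T}$, which gives $n=s^2H_0$. The condition $T\ge T_0$ ensures $p\le\min\{1/4,K/s^2\}$. Hence $n\pi\le KH_0$ and $MH\ge n\pi/8$. Also $n\pi=s^2\lambda p^{1-2/\alpha}/(4\Delta_*^2)\ge80$. Therefore

$$
R\gtrsim Tph\gtrsim\Delta_*^{-\alpha}(\kappa^2\log d)^{\frac{1+\alpha}2}\,T^{\frac{1-\alpha}2}.
$$

*Part (b).* Use the paid version with $p=4/\kappa$, $G=1$, $\gamma=\sqrt\pi$ and $n=\lceil8MH_0/\pi\rceil\le T_0$. Then $R\gtrsim\lambda\min\{K/h,\kappa/h^2\}$. The condition on $K$ gives $Kh\ge\kappa$, so $R\gtrsim\kappa^{1+2/\alpha}\Delta_*^{-2}\log d$. ∎

### D.2 Proof of Lemma 8

In the free version, we may assume that arm 1 is played in every probe round. That arm is always optimal, and the rewards of the other arms have a known law that the algorithm can simulate.

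Define the usage of group $m$ up to time $t$ by

$$
Z_m(t)=\#\{\text{pulls of the group-}m\text{ arm}\}+\gamma^2\,\#\{\text{suboptimal pulls in probe rounds}\}.
$$

Let $\mathbb P_0$ be the law under the null, and let $\bar{\mathbb P}_m$ be the uniform mixture of the alternatives in group $m$.

*Step 1: indistinguishability.* Fix $m$, and let $\tau$ be the first time that $Z_m\ge H$, capped at $n$. We show that $\mathbb P_0$ and $\bar{\mathbb P}_m$ are within $1/10$ in total variation on the history up to $\tau$.

The likelihood ratio of the alternative $\vartheta$ is

$$
\Lambda_\vartheta(t)=\prod_{t'\le t}(1+U_{t'}x_{t'}^\top\vartheta),\qquad U_t=\frac{r_t}{1+r_t\,x_t^\top\mathbf e_0/2}.
$$

Under $\mathbb P_0$, given the past and $x_t$, the variable $U_t$ has mean $0$ and second moment at most $2$. The second moment equals $1$ in free probe rounds.

Take two alternatives $\vartheta,\vartheta'$ in group $m$, with indices $i,i'$. Let $O$ be the number of coordinates common to their supports. Then $\vartheta^\top\vartheta'=\mu^2O/s^2$, and $O=0$ unless $i=i'$. Consider the one-step factor of $\Lambda_\vartheta\Lambda_{\vartheta'}$.

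- In a free probe round, its mean over $\zeta'$ and $r_t$ is $1+\mu^2O/s^2\le e^{\lambda O/n}$.
- In any other round, its mean given the contexts and the action is at most $\exp\{2\mu^2(Z_m(t)-Z_m(t-1))\}$.

So $\Lambda_\vartheta(t)\Lambda_{\vartheta'}(t)\exp\{-2\mu^2Z_m(t)-t\lambda O/n\}$ is a supermartingale. Since $\mu^2Z_m(t-1)\le\lambda$ on $\{t\le\tau\}$,

$$
\mathbb E_0\big[\mathbf 1\{t\le\tau\}\Lambda_\vartheta(t-1)\Lambda_{\vartheta'}(t-1)\big]\le e^{2\lambda+\lambda O}. \tag{13}
$$

The mixture ratio $\bar\Lambda=\mathbb E_\vartheta\Lambda_\vartheta$ is a martingale with increments $U_tx_t^\top v_t$, where $v_t=\mathbb E_\vartheta[\Lambda_\vartheta(t-1)\vartheta]$. Bound $(x_t^\top v_t)^2$ by its maximum over the arms, and average over the fresh contexts. This gives

$$
\mathbb E_0[(x_t^\top v_t)^2\mid\text{past}]\le\mathbb E_{\vartheta,\vartheta'}\Big[\Lambda_\vartheta(t-1)\Lambda_{\vartheta'}(t-1)\,\mu^2\Big(\pi\mathbf 1\{i=i'\}+\frac{\bar\gamma^2O}{s^2}\Big)\Big],
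$$

where $\vartheta,\vartheta'$ are independent, $\bar\gamma=1$ in the free version, and $\bar\gamma=\gamma$ in the paid version.

Both $n\mu^2\pi$ and $n\mu^2\bar\gamma^2/s^2$ are at most $16K\kappa\lambda\le\sqrt D$. We now use orthogonality of the increments, (13), $\mathbb P(i=i')=1/D$ and $1+O\le e^{\lambda O}$ to obtain

$$
\mathbb E_0(\bar\Lambda(\tau)-1)^2\le\frac{2e^{2\lambda}}{\sqrt D}\,\mathbb E[e^{2\lambda O}\mid i=i'].
$$

Given $i=i'$, we have $O=1$ in the paid version. In the free version, $O\sim\mathrm{Bin}(s,1/D)$, so the expectation is at most $\exp(se^{2\lambda}/D)\le e$. In both cases,

$$
\mathbb E_0(\bar\Lambda(\tau)-1)^2\le\frac{2e^{4\lambda}}{\sqrt D}=2D^{-1/4}\le\frac1{25}.
$$

The total variation distance is at most half the square root of this quantity, which proves the claim.

*Step 2: regret.* Suppose that $\mathbb P_0(R(n)>R)\le1/10$, since otherwise we are done. Under the null, a group arm costs $h$ and a suboptimal probe costs $1/2$. So on the event $\{R(n)\le R\}$,

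$$
\sum_mZ_m(n)\le R/h+2M\gamma^2R\le MH/10 .
$$

On this event, at most $M/10$ groups have $Z_m(n)\ge H$. Hence some $m$ satisfies $\mathbb P_0(Z_m(n)\ge H)\le0.2$. The event $\{Z_m(n)\ge H\}$ is determined at time $\tau$, so Step 1 gives $\bar{\mathbb P}_m(Z_m(n)\ge H)\le0.3$.

Under each alternative in group $m$, the number of rounds in which the group-$m$ arm is optimal is $\mathrm{Bin}(n,\pi/2)$. By Chebyshev's inequality, this number is at least $n\pi/4$ with probability at least $1-8/(n\pi)\ge0.9$.

Thus, with $\bar{\mathbb P}_m$-probability at least $0.6$, the algorithm misses at least $n\pi/4-H\ge n\pi/8$ of these rounds. Each miss costs at least $h$, so $R(n)\ge n\pi h/8>R$. Some alternative in the mixture therefore has $\mathbb P(R(n)>R)\ge0.6$. ∎
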